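\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\DeclareMathOperator{\area}{area}

\begin{document}
\title{Multiplicity and Uniqueness of Flight Equilibria: Sharp Planar Bounds and a Three-Dimensional Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the equilibrium orientations of a vehicle subject to steady aerodynamic forces and to a body-fixed thrust of either sign. For longitudinal dynamics, Pucci proved that suitable shape symmetries give at least two equilibria. We strengthen this theorem to sharp inequalities valid for all continuous lift and drag coefficients. They bound from above the area of the normalized force demands, or \emph{loads}, with fewer than two equilibria, and from below the area of those with at least four. A vehicle at distance $d$ from spherical equivalency has at least four equilibria on an area $4d^2$ if it is symmetric about the thrust axis, and at least six on an area $3\sqrt3\,d^2$ if it is bisymmetric. For differentiable coefficients, almost every load has exactly two equilibria only under spherical equivalency. This necessity fails in three dimensions. There we classify all $C^1$ force models with exactly two equilibrium thrust directions at almost every load. For $C^2$ models of fore-aft symmetric bodies of revolution, this gives the exact size of a Magnus side force that removes the extra equilibria.
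\end{abstract}

\section{Introduction}

An aircraft can follow a reference velocity only if, at some orientation, its thrust, weight and aerodynamic force add up to the force that the reference demands. For a sphere it suffices to align the thrust with a known vector. For any lifting body, turning the thrust also changes the aerodynamic force. There may then be no equilibrium orientation, or many, and the one being flown may disappear during a maneuver.

Pucci \cite{P16} studied this problem for longitudinal dynamics. His Theorem~1 gives at least two equilibria when the shape is symmetric about the thrust axis, and at least one with nonnegative thrust when the shape is bisymmetric. His Theorem~2 gives one equilibrium for symmetric shapes under a stall condition. Both results reappear in \cite{P19}. The equilibrium is unique up to reversal, except at one force demand, under \emph{spherical equivalency}: a change of the thrust variable makes the aerodynamic force independent of the orientation. On the other hand, the data of a NACA airfoil exhibit several equilibria, and jumps between them \cite[Sec.~IV]{P16}. These results do not say when the count two is exact, nor how large the set of references with further equilibria must be.

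The three-dimensional analysis is proposed as future work in \cite{P16,P19}. For bodies of revolution, spherical equivalency is known to be sufficient for uniqueness \cite{PHMS}. Later work inverts the force balance of particular classes of aircraft in order to plan and track trajectories \cite{Lu,FG}.

The planar problem is also one of counting the lines of a family that pass through a point. Envelopes of such families are called hedgehogs \cite{LLR}. Martinez-Maure \cite{MM} expressed the count, for $C^2$ hedgehogs, through a winding number. With Wirtinger's inequality, his formula yields the $C^2$ case of our Theorem~\ref{th:unique}~ii). The families that arise from bisymmetric shapes, and their multiply covered points, were studied by Hammer and Sobczyk \cite{HS} and by Ceder \cite{Ce}. The hedgehog area inequalities that we know, e.g.\ \cite{Zw}, concern the algebraic area. This quantity weights each point by its multiplicity, so it gives no lower bound on the size of the multiply covered set.

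The present paper obtains such bounds, with optimal constants, in a theorem that needs no symmetry and contains \cite[Thm.~1]{P16}. We then prove that in the plane, for differentiable coefficients, uniqueness forces spherical equivalency. In space we give a necessary and sufficient condition for uniqueness among all $C^1$ models. It is met by an infinite-dimensional class of models with a side force, none of them spherically equivalent. The thrust lines of the simplest member form the Kerr congruence \cite{Ne}, and the condition is akin to the absence of real eigenvalues in the theory of skew line fibrations \cite{Sa,Ha}. A last result shows that spherical equivalency keeps a distinguished role for $C^2$ models with a mirror plane and with thrust along a zero-lift direction in that plane.

Section~\ref{sec:bg} sets up the problem. Sections~\ref{sec:mult} and~\ref{sec:uniq} treat multiplicity and uniqueness in the plane, and Section~\ref{sec:3d} treats three dimensions. All proofs are collected in the Appendix.

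\section{Background}\label{sec:bg}

\subsection{Notation}
Angles belong to $\Sp^1=\R/2\pi\mathbb{Z}$, and an integral without limits is over $\Sp^1$. A prime denotes differentiation with respect to an angle. We write $x_+=\max(x,0)$, and $v^\perp$ for a planar vector $v$ turned by $\pi/2$.

\subsection{Equations of motion and aerodynamic forces}
We use the model of \cite{P16}:
\begin{align}
m\dot v&=mg+F_a+Tw,\label{eq:newton}\\
F_a&=k_a|v_a|\,[c_L(\alpha)v_a^\perp-c_D(\alpha)v_a].\nonumber
\end{align}
Here $m$ is the mass, $g$ the gravity vector, $v_a$ the velocity relative to the air, $k_a>0$ a constant, and $\alpha$ the angle of attack. The thrust has intensity $T\in\R$ and a body-fixed unit direction $w$, which makes the constant angle $\delta$ with the zero-lift line. As in \cite{P16}, the orientation is treated as a control variable, so only the balance of forces is considered.

For a \emph{symmetric} shape, $c_D$ is even and $c_L$ is odd. For a \emph{bisymmetric} shape, both are in addition $\pi$-periodic. We use these two words for the stated properties of the coefficients.

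\subsection{Problem statement and preliminary definitions}
Fix an instant of a reference motion, with acceleration $a_r$ and air velocity $v_a$. If $v_a=0$, the equilibria are the directions parallel to $a_r-g$. Otherwise we define the \emph{load}
\begin{equation}\label{eq:load}
p:=\frac{m(a_r-g)}{k_a|v_a|^2},
\end{equation}
written in the orthonormal frame along $(v_a,v_a^\perp)$. In still air, \eqref{eq:load} is a diffeomorphism from nonzero constant velocities onto nonzero loads. Every open set of loads is therefore met in steady flight.

Put $\varphi=\alpha+\delta$. In the same frame $w=(\cos\varphi,\sin\varphi)$, with normal $n(\varphi)=(-\sin\varphi,\cos\varphi)$. An orientation is an equilibrium if, for some $T$,
\begin{equation}\label{eq:balance}
p=(-c_D,c_L)+\frac{T}{k_a|v_a|^2}\,w.
\end{equation}
The equilibria are thus the zeros of
\begin{align*}
f_p(\varphi)&:=h(\varphi)-p\cdot n(\varphi),\\
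h(\varphi)&:=c_L(\varphi-\delta)\cos\varphi+c_D(\varphi-\delta)\sin\varphi .
\end{align*}
Let $N(p)$ be their number, and $N^+(p)$ the number of those with $T\ge0$.

The vehicle is \emph{spherically equivalent} if $(-c_D,c_L)$ is the sum of a constant vector $q$ and a variable multiple of $w$, that is, if $f_q\equiv0$ for some $q$.

\begin{definition}
The \emph{distance from spherical equivalency} and the \emph{imbalance} of the vehicle are
\[
d:=\min_{q\in\R^2}\max_\varphi|f_q(\varphi)|,\qquad
\mu:=\frac1{2\pi}\Big|\int h\,\Big| .
\]
\end{definition}
Every $f_q$ has the same mean as $h$, so $\mu\le d$.

\section{Existence and multiplicity of the equilibrium orientation}\label{sec:mult}

The two numbers just defined control both the lack and the excess of equilibria.

\begin{theorem}\label{th:main}
Let $c_L$ and $c_D$ be continuous.
\begin{enumerate}
\item[i)] The set of loads with $N<2$ has area at most $\pi\mu^2$. It is empty if $\mu=0$.
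\item[ii)] One has $N\ge4$ on an open set of area at least
\[
\pi d\,(d-2\mu).
\]
\item[iii)] If the shape is symmetric and $\delta\in\{0,\pi\}$, then $\mu=0$. If also $d>0$, then $N\ge4$ on an open convex set that contains an open disc of radius $d$ and has area at least $4d^2$.
\item[iv)] If the shape is bisymmetric, then for every $\delta$ one has $\mu=0$ and $N^+\ge1$ at all loads. If also $d>0$, then $N\ge6$ and $N^+\ge3$ on an open triangle of inradius $d$, whose area is at least $3\sqrt3\,d^2$.
\end{enumerate}
Each area bound is attained by continuous coefficients of the corresponding class with $c_D>0$ and $d>0$. The bound in ii) is attained for every ratio $\mu/d\in[0,1-2/\pi]$.
\end{theorem}

Theorem~1 of \cite{P16} follows from item i) and the first sentences of items iii) and iv). Under exactly its hypotheses, we obtain an alternative. Either the vehicle is spherically equivalent, or the lower bounds two and one of that theorem rise to four and three on a set of loads of explicit size. Stall is not needed for this.

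Items i) and ii) apply to any shape. The mean of $h$ is a linear combination of $\cos\delta$ and $\sin\delta$, so \emph{every} shape has a thrust angle with $\mu=0$. At that angle all loads have two equilibria, and loads filling an area $\pi d^2$ have at least four. The constants $\pi$, $4$ and $3\sqrt3$ are the areas of the unit disc and of its circumscribed square and equilateral triangle.

\section{Uniqueness of the equilibrium orientation and spherical equivalency}\label{sec:uniq}

A sphere has two opposite equilibria, so uniqueness is understood as $N=2$. When $\mu=0$, Theorem~\ref{th:main} shows that uniqueness at almost every load forces $d=0$. For differentiable coefficients no condition on $\mu$ is needed.

\begin{theorem}\label{th:unique}
Let $c_L$ and $c_D$ be continuous.
\begin{enumerate}
\item[i)] If $N\ge1$ at every load, then $N\ge2$ at every load.
\item[ii)] If $d=0$, then $N=2$ at every load but one. If $d>0$ and $h$ is differentiable, then $N=0$ on a nonempty open set or $N\ge4$ on a nonempty open set.
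\end{enumerate}
\end{theorem}

Item i) doubles the count in \cite[Thm.~2]{P16}. Item ii) is a converse to the global uniqueness result \cite[Lemma~3]{P16}. Differentiability cannot be omitted from it: for $h=|\sin\varphi|$ one has $d>0$, and $N=2$ except at the loads $(\pm1,0)$.

\section{The three-dimensional case}\label{sec:3d}

\subsection{Aerodynamic forces}
Let $R\in SO(3)$ be the attitude, $e$ the unit thrust direction in the body frame, $w=Re$, and $\nu=v_a/|v_a|$. We keep \eqref{eq:newton} and \eqref{eq:load}, and take
\[
F_a=k_a|v_a|^2R\,c(u),\qquad u=R^\top\nu,
\]
with an arbitrary $C^1$ map $c:\Sp^2\to\R^3$. Let $P=I-ee^\top$. The attitude $R$ is an equilibrium for $p\in\R^3$ if and only if
\begin{equation}\label{eq:Phi}
p=\Phi(R,\tau):=R\,[Pc(u)+\tau e]
\end{equation}
for some $\tau\in\R$. Now $N(p)$ denotes the number of equilibrium thrust directions $w$. The axial and lateral parts of the load are $z=p\cdot\nu$ and $r=|p\times\nu|$.

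For $u\ne\pm e$, write $u=\cos\alpha\,e+\sin\alpha\,b$, with $0<\alpha<\pi$ and $b$ a unit vector normal to $e$. Define $h$, $\sigma$ and $D$ by
\[
Pc(u)=-h\,b-\sigma\,e\times b,\qquad D=h/\sin\alpha .
\]
Thus $h$ measures the normal force and $\sigma$ the side force. Spherical equivalency means that $\sigma\equiv0$ and $D$ is constant.

We call the model \emph{axial} if $Pc$ commutes with the rotations about $e$. Then $h$ and $\sigma$ are $C^1$ functions of $\alpha\in[0,\pi]$ alone, and vanish at both ends. For a body of revolution $D=c_D+c_L\cot\alpha$ and $\sigma=0$ \cite{PHMS}. Spin about $e$ adds a Magnus force, which is a side force. For an axial model we set
\begin{equation}\label{eq:Delta}
\Delta(\alpha):=(D')^2\sin^2\alpha-4\sigma\sigma'\cot\alpha .
\end{equation}
Since $D'\sin\alpha=h'-h\cot\alpha$, this function extends continuously to $[0,\pi]$, with the value $-4(\sigma')^2$ at each end. We also define the circle of loads, possibly reduced to a point,
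\[
\mathcal C:=\{p:\ z=-D(\pi/2),\ r=|\sigma(\pi/2)|\}.
\]

\subsection{Global uniqueness of the thrust direction}

\begin{theorem}\label{th:3d}
Let $c$ be $C^1$. Then $N=2$ at almost every load if and only if the model is axial and $\Delta\le0$. More precisely:
\begin{enumerate}
\item[i)] If the model is not axial, then $N=\infty$ on a nonempty open set.
\item[ii)] If it is axial, then $N\ge1$ on $\mathcal C$, $N\ge2$ elsewhere, and
\begin{equation}\label{eq:count}
\int_{\R^3}(N-2)\,dp=\frac{2\pi}3\int_0^\pi\Delta_+^{3/2}\sin\alpha\,d\alpha .
\end{equation}
\item[iii)] If it is axial and $\Delta<0$ on $[0,\pi]\setminus\{\pi/2\}$, then $N=1$ on $\mathcal C$ and $N=2$ elsewhere. Moreover, let $v_a$ and $a_r-g$ be continuous in time and never vanish together. Then every initial equilibrium direction extends to a continuous equilibrium direction along the whole reference.
\item[iv)] If it is axial and $\Delta>0$ somewhere, then there are a smooth reference on a compact time interval, with $v_a\neq0$, and an initial equilibrium direction that has no continuous extension.
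\end{enumerate}
\end{theorem}

Without side force, $\Delta\le0$ says that $D$ is constant. The sufficient condition of \cite{PHMS} is therefore also necessary. With a side force, that equality becomes an inequality, which leaves room for stall. Item iii) then gives equilibria that are continuous in time, whereas the existence theorems of \cite{P16} hold instant by instant. Differentiability in time is not asserted when the load meets $\mathcal C$.

For a Magnus force proportional to $e\times u$, the transition occurs at an explicit value.

\begin{corollary}\label{cor:spin}
Consider a $C^2$ axial model with $h(\pi-\alpha)=h(\alpha)$ and $\sigma=s\sin\alpha$, where $s$ is constant. Then
\[
s_*:=\tfrac12\sup_{0<\alpha<\pi/2}|D'(\alpha)\tan\alpha|
\]
is finite, and $N=2$ almost everywhere if and only if $|s|\ge s_*$. Item iii) of Theorem~\ref{th:3d} applies if $|s|>s_*$, and item iv) applies if $|s|<s_*$.
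\end{corollary}

In particular, for $|s|>s_*$ the constant-height transition from hovering to cruising, which causes a jump in \cite[Sec.~IV-A]{P16}, has a continuous equilibrium direction. This is a statement about the force model: it presumes that $s$, $c_L$ and $c_D$ do not change with the airspeed.

\subsection{Singular loads of mirror-symmetric aircraft}
A winged aircraft is in general not axial, since it can trade bank angle against sideslip. The natural question is then where its set of equilibria degenerates. Call a load \emph{singular} if it is a critical value of $\Phi$. The planar counterpart is a double zero of $f_p$, which is exactly the case excluded in \cite[Thm.~3]{P16}.

\begin{theorem}\label{th:sing}
Let $c$ be $C^2$. Assume that $Pc(e)=0$, and that $\sigma$ vanishes on a meridian $\{b=b_0,\ 0<\alpha<\pi\}$. Then exactly one of the following holds.
\begin{enumerate}
\item[i)] The vehicle is spherically equivalent, and there is a single singular load.
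\item[ii)] There is $r_0>0$ such that every line parallel to $\nu$, at a distance $r\in(0,r_0)$ from the origin, contains a singular load.
\end{enumerate}
\end{theorem}

The first hypothesis says that the thrust points along a zero-lift direction. The second holds if the aircraft has a mirror plane containing $e$. In case ii), the singular loads have two-dimensional Hausdorff measure at least $\pi r_0^2$. The second hypothesis cannot be dropped: the proof of Theorem~\ref{th:3d}~iii) shows that the singular set of those models is the circle $\mathcal C$.

\section{Conclusions}
The existence theorem of \cite{P16} is part of a sharp quantitative statement about arbitrary continuous coefficients. For differentiable planar models, spherical equivalency is the only way to have two equilibria at almost every load. For $C^1$ models in space, the exact condition is that the model be axial with $\Delta\le0$.

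These results concern the steady force balance. Torque balance and bounds on the thrust magnitude are not treated. Sharpness is meant among coefficient functions, and we do not claim that the extremal ones come from actual bodies. The design of feedback laws for the models of Theorem~\ref{th:3d}~iii) is a natural next problem.

\section*{Appendix}

We use Minkowski's inequality \cite[Ch.~7]{Sch} in the following form. Let $K$ be a nonempty compact convex planar set, with support function $h_K(\varphi)=\max_{p\in K}p\cdot n(\varphi)$, and let $K_0$ be a convex body. Then
\begin{equation}\label{eq:mink}
\sqrt{\area(K)\area(K_0)}\le\frac12\oint_{\partial K_0}h_K\,ds,
\end{equation}
where $h_K$ is evaluated at the outer normal of $K_0$. We also need an elementary estimate.

\begin{lemma}\label{lem:cal}
Let $0<\theta\le\pi/2$, let $\eta$ be continuous on $[-\theta,\theta]$, and set
\[
G(x):=\inf_{|\varphi|<\theta}\frac{\eta(\varphi)+x\sin\varphi}{\cos\varphi}.
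\]
For $p=(x,y)$, the function $\eta-p\cdot n$ is negative somewhere in $(-\theta,\theta)$ if and only if $y>G(x)$. For every $\lambda>0$,
\[
\int_{-\theta}^{\theta}\eta\ \ge\ \lambda(\theta-\sin\theta\cos\theta)
+\frac1\lambda\int_{-\lambda\sin\theta}^{\lambda\sin\theta}G(x)\,dx .
\]
\end{lemma}
\begin{proof}
The first claim restates the definition of $G$. This function is upper semicontinuous and at most $\eta(0)$, so its integral is defined in $[-\infty,\infty)$. For the second claim, integrate
$\eta(\varphi)\ge\lambda\sin^2\varphi+G(-\lambda\sin\varphi)\cos\varphi$.
\end{proof}

Replacing $h$ by $f_q$ translates the plane of loads. Shifting $\varphi$ rotates it, and replacing $h$ by $-h$ sends $p$ to $-p$. These operations preserve areas, $d$, $\mu$ and the numbers of zeros, and we use them freely.

\section*{Proof of Theorem~\ref{th:main}}

\subsection*{Item i)}
If $N(p)\le1$, then $f_p$ has one strict sign except at one point at most. Hence the mean of $h$ is nonzero and has that sign. This settles the case $\mu=0$. Otherwise assume the mean positive. All loads with $N\le1$ then lie in the compact convex set
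\begin{equation}\label{eq:Q}
Q:=\{p:\ f_p\ge0\text{ on }\Sp^1\}.
\end{equation}
If $Q\ne\emptyset$, then $h_Q\le h$, and \eqref{eq:mink} with $K_0$ the unit disc gives $\area(Q)\le\pi\mu^2$.

\subsection*{Item ii)}
We may assume $d>0$. After translating and scaling, $q=0$ is a minimizer in the definition of $d$, and $d=\max|h|=1$. Thus $\mu\le1$. Let $\Omega$ be the open set of loads for which $f_p$ has alternating strict signs at four cyclically ordered angles. On $\Omega$ one has $N\ge4$. We prove that $\area(\Omega)\ge\pi(1-2\mu)$.

By the usual criterion for best uniform approximation, the origin lies in the convex hull of the unit vectors $h(\varphi)n(\varphi)$ with $|h(\varphi)|=1$. Indeed, otherwise some $q$ has a positive scalar product with all of them, and $\max|f_{\varepsilon q}|<1$ for small $\varepsilon>0$. Take a minimal family $\xi_i=h(\varphi_i)n(\varphi_i)$ whose convex hull contains the origin. It has two or three members, and the origin is a combination of them with positive weights. Note that
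\begin{equation}\label{eq:sign}
f_p(\varphi_i)=h(\varphi_i)\,(1-p\cdot\xi_i).
\end{equation}

\emph{Two vectors.} The two angles differ by $\pi$, and $h$ takes the same value at both. We may assume $h(\pm\pi/2)=1$. Apply Lemma~\ref{lem:cal}, with $\theta=\pi/2$ and $\lambda=1$, to $h$ and to $h(\cdot+\pi)$. Call the resulting functions $G$ and $\tilde G$. If
\[
|x|<1,\qquad G(x)<y<-\tilde G(-x),
\]
then $f_p$ is positive at $\pm\pi/2$ and negative somewhere on each half-circle, so $p\in\Omega$. Therefore
\[
\area(\Omega)\ge-\int_{-1}^1(G+\tilde G)\ge\pi-\int h\ge\pi-2\pi\mu .
\]

\emph{Three vectors.} No two of the $\xi_i$ are opposite, and
\[
\mathcal T:=\{p:\ p\cdot\xi_i<1,\ i=1,2,3\}
\]
is a triangle circumscribed about the unit disc. We may assume that $h(\varphi_i)=1$ for at least two indices. Two such angles bound an arc shorter than $\pi$, which we rotate to $A=[-\theta,\theta]$. The pair will be chosen at the end. Put
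\[
\zeta=\tan\theta,\qquad\beta=\zeta-\theta>0,\qquad\kappa=\pi+\beta,
\]
and $q=(0,1/\cos\theta)$, so that $f_q(\pm\theta)=0$. Define
\begin{align*}
B&:=\{p:\ f_p(\pm\theta)>0,\ \min\nolimits_A f_p<0\},\\
K&:=\{p:\ f_p\ge0\text{ outside }(-\theta,\theta)\},\\
L&:=-\int_Af_q=2\zeta-\int_Ah .
\end{align*}
Then $B\setminus K\subset\Omega$. The set $K$ is convex, and it is compact because the arc defining it is longer than $\pi$. So we may assume that $\ell:=\sqrt{\area(B)}$ is finite.

We first bound $L$. Apply Lemma~\ref{lem:cal} to $f_q$, with loads measured from $q$. Then $G(x)\le-\zeta|x|$ and $B=\{G(x)<y<-\zeta|x|\}$. Hence
\[
\int_{-\lambda\sin\theta}^{\lambda\sin\theta}G\ \ge\ -\ell^2-\zeta\lambda^2\sin^2\theta .
\]
Since $\sin\theta\cos\theta+\zeta\sin^2\theta=\zeta$, the lemma gives $L\le\lambda\beta+\ell^2/\lambda$ for all $\lambda>0$. Thus
\begin{equation}\label{eq:L}
L\le2\ell\sqrt\beta .
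\end{equation}

Next we bound the area of $K$. Let $K_0$ be the convex hull of $q$ and the unit disc. It has area $\kappa$. Its boundary consists of the circular arc with normals outside $A$, and of two segments of length $\zeta$ with normals $n(\pm\theta)$. If $K\neq\emptyset$, then $h_K\le h$ at all these normals. By \eqref{eq:mink} and \eqref{eq:L},
\begin{align*}
\sqrt{\kappa\area(K)}&\le\frac12\int_{\Sp^1\setminus A}h+\zeta\\
&=\frac12\int h+\frac L2\ \le\ \pi\mu+\ell\sqrt\beta .
\end{align*}
Whether or not $K$ is empty, it follows that
\begin{align*}
\area(\Omega)&\ge\ell^2-\frac{(\pi\mu+\ell\sqrt\beta)^2}{\kappa}\\
&=\frac\pi\kappa\,(\ell-\mu\sqrt\beta)^2-\pi\mu^2 .
\end{align*}
It now suffices to choose $A$ so that
\begin{equation}\label{eq:goal}
\ell-\mu\sqrt\beta\ge(1-\mu)\sqrt\kappa .
\end{equation}

Suppose first that $h(\varphi_1)=h(\varphi_2)=1$ and $h(\varphi_3)=-1$. Then $n(\varphi_3)$ is a positive combination of $n(\varphi_1)$ and $n(\varphi_2)$, so $\varphi_3$ is interior to $A$. By \eqref{eq:sign}, $\mathcal T\subset B$. The closure of $\mathcal T$ has the vertex $q$ and so contains $K_0$. Hence $\ell\ge\sqrt\kappa$, and \eqref{eq:goal} follows from $\beta<\kappa$.

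Suppose instead that all three values equal $1$. The angles cut the circle into three arcs shorter than $\pi$. Choose as $A$ one on which the mean of $h$ is at most $\mu$. Then $L\ge2\zeta-2\theta\mu$, and \eqref{eq:L} gives
\[
\sqrt\beta\,(\ell-\mu\sqrt\beta)\ge\zeta-\theta\mu-\beta\mu=(1-\mu)\zeta .
\]
So \eqref{eq:goal} follows from $\zeta^2\ge\beta\kappa$. Now
\[
\zeta^2-\beta\kappa=\theta(\pi-\theta)-(\pi-2\theta)\tan\theta,
\]
which is nonnegative if $\cot\theta\ge1/\theta-1/(\pi-\theta)$. This holds for $0<\theta<\pi/2$, because all terms of the expansion
\[
\cot\theta=\sum_{j\ge0}\Big[\frac1{j\pi+\theta}-\frac1{(j+1)\pi-\theta}\Big]
\]
are positive.

\subsection*{Item iii)}
Here $h$ is odd, so $\mu=0$. Let $d>0$. The convex function $q\mapsto\max|f_q|$ is invariant under $(q_1,q_2)\mapsto(q_1,-q_2)$, so it has a minimizer with $q_2=0$. We can therefore normalize as in item ii) and keep $h$ odd.

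The function $h$ vanishes at $0$ and $\pi$. It takes both values $\pm1$ in $(0,\pi)$, since otherwise adding a small multiple of $\sin\varphi$ would lower $\max|h|$. Let it take them at $\varphi_1<\varphi_2$. Then $h$ alternates between $1$ and $-1$ at $-\varphi_2,-\varphi_1,\varphi_1,\varphi_2$. By \eqref{eq:sign}, $N\ge4$ on the intersection of four open half-planes, each containing the open unit disc and bounded by a tangent to it.

An intersection of $k$ such half-planes has infinite area if it is unbounded. Otherwise, with $\omega_i$ the angles between consecutive normals, its area is
\begin{equation}\label{eq:poly}
\sum_{i=1}^k\tan(\omega_i/2)\ge k\tan(\pi/k),
\end{equation}
by convexity. The case $k=4$ proves the claim.

\subsection*{Item iv)}
Here $f_p(\varphi+\pi)=-f_p(\varphi)$ for every $p$. So $\mu=0$, and equilibria come in opposite pairs. By \eqref{eq:balance} and the $\pi$-periodicity of the coefficients, the two members of a pair have opposite thrusts. Thus $N^+\ge N/2\ge1$.

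Let $d>0$ and normalize as in item ii). The case of two vectors cannot occur. Adding $\pi$ to $\varphi_i$ does not change $\xi_i$, so we may assume $h(\varphi_i)=1$ for $i=1,2,3$. Each $\varphi_i+\pi$ lies inside the short arc between the other two angles. For $p\in\mathcal T$, the function $f_p$ is positive at the $\varphi_i$ and negative at the $\varphi_i+\pi$. It therefore has at least six zeros. The area bound is \eqref{eq:poly} with $k=3$.

\subsection*{Sharpness}
Any continuous $h$ is realized, up to a translation of the loads, by $\delta=0$ and
\[
c_L=h\cos\alpha,\qquad c_D=c_0+h\sin\alpha,\qquad c_0>\max|h|.
\]
These coefficients are symmetric if $h$ is odd, and bisymmetric if also $h(\varphi+\pi)=-h(\varphi)$. So it suffices to exhibit $h$.

For item i), take $h\equiv1$. Then $\mu=d=1$, and $N<2$ exactly on the closed unit disc.

For item ii), take $h=1-\gamma|\cos\varphi|$ with $1\le\gamma\le\pi/2$. Since $|h|\le1$ and $f_p(\pm\pi/2)=1\pm x$, we have $d=1$. Also $\mu=1-2\gamma/\pi$. On each half-circle bounded by $\pm\pi/2$, the function $f_p$ is a nonzero trigonometric polynomial of degree at most one. It has at most two zeros there, counted with multiplicity. If $|x|>1$, it has exactly one on each. If $|x|<1$, four zeros require negative values on both halves. As $G=\tilde G=\sqrt{1-x^2}-\gamma$, this means $|y|<\gamma-\sqrt{1-x^2}$. So $\{N\ge4\}$ has area $4\gamma-\pi=\pi(1-2\mu)$.

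For items iii) and iv), take $k=2$ and $k=3$ respectively, and
\[
h(\varphi)=(-1)^j\,\frac{\sin(\varphi-j\pi/k)}{\sin(\pi/2k)}
\quad\text{for }\Big|\varphi-\frac{j\pi}k\Big|\le\frac\pi{2k}.
\]
This function is odd, and $h(\varphi+\pi)=-h(\varphi)$ when $k=3$. It satisfies $|h|\le1$, and alternates between $\pm1$ at the $2k$ nodes $(2j+1)\pi/2k$. The vectors $\xi_j$ at these nodes sum to zero, so $d=1$ by \eqref{eq:sign}. For almost every $p$, the function $f_p$ vanishes at no node. Between consecutive nodes it then has one zero if their signs differ, and none otherwise. Thus $N\ge2k$ requires all the numbers $1-p\cdot\xi_j$ to have the same sign. Their sum is positive, so this sign is positive. The resulting set is a square of area $4$ for $k=2$, and an equilateral triangle of area $3\sqrt3$ for $k=3$.

\section*{Proof of Theorem~\ref{th:unique}}

\subsection*{Item i)}
Suppose that $f_p$ has the single zero $\varphi_0$. We may assume it positive elsewhere. For small $\varepsilon>0$, the function $f_p+\varepsilon\cos(\varphi-\varphi_0)$ is positive everywhere. So the load $p-\varepsilon n(\varphi_0)$ has no equilibrium.

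\subsection*{Item ii)}
If $f_q\equiv0$, then $f_p=(q-p)\cdot n$ has exactly two zeros for $p\ne q$. Now let $d>0$ and let $h$ be differentiable. If the open set $\Omega$ defined above is nonempty, we are done. Assume it empty.

For $\varphi_1<\varphi_2<\varphi_1+\pi$, there is a unique $q=q(\varphi_1,\varphi_2)$ with $f_q(\varphi_1)=f_q(\varphi_2)=0$, and it depends continuously on the pair. An arbitrarily small change of $q$ produces any prescribed signs at $\varphi_1$ and $\varphi_2$. Since $\Omega$ is empty, $f_q$ cannot take both signs on one of the two open arcs bounded by these angles. Nor can it take the same strict sign on both arcs. As $f_q\not\equiv0$, exactly one of two cases holds: $f_q\le0$ on $[\varphi_1,\varphi_2]$ and $f_q\ge0$ elsewhere, or the reverse.

Both conditions are closed, and the set of pairs is connected. So one case holds for all pairs, and we may assume it is the first. As $\varphi_2\downarrow\varphi_1$, the point $q$ tends to
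\[
h(\varphi_1)n(\varphi_1)+h'(\varphi_1)n'(\varphi_1).
\]
This limit lies in the set $Q$ of \eqref{eq:Q}, and its scalar product with $n(\varphi_1)$ is $h(\varphi_1)$. Hence $h=h_Q$.

If $Q$ were a segment $[q_1,q_2]$, then $h=\max(q_1\cdot n,q_2\cdot n)$. Differentiability would force $q_1=q_2$, and so $d=0$. Therefore $Q$ has interior points. At these $f_p>0$, and $N=0$.

\section*{Proof of Theorem~\ref{th:3d}}

Put $X(R)=RPc(R^\top\nu)$. This vector is normal to $w$, and $\Phi=X+\tau w$. The model is axial exactly when $X$ depends on $w$ alone. The first sentence of the theorem follows from items i) and ii).

\subsection*{Item i)}
Use local coordinates $(w,\chi)$ on $SO(3)$, where $\chi$ is the angle of rotation about the thrust axis. At some point $\partial_\chi X\ne0$. There the Jacobian of $\Phi$ with respect to $(w,\tau)$ is a monic quadratic in $\tau$, so it is nonzero for large $\tau$. The implicit function theorem solves \eqref{eq:Phi} locally by $C^1$ functions $w(p,\chi)$ and $\tau(p,\chi)$.

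If $\partial_\chi w$ vanished at the base point, we would have $\partial_\chi X+(\partial_\chi\tau)w=0$. This is impossible, since $\partial_\chi X$ is nonzero and normal to $w$. So for all nearby $p$, the map $\chi\mapsto w(p,\chi)$ is nonconstant, and $N(p)=\infty$.

\subsection*{Item ii)}
Now $X$ is a $C^1$ tangent field on $\Sp^2$ that vanishes at $\pm\nu$. Use spherical coordinates $(\alpha,\psi)$ for $w$, with pole $\nu$ and unit tangent vectors $e_\alpha,e_\psi$. Since $Rb=-e_\alpha$ and $R(e\times b)=-e_\psi$,
\[
X=h\,e_\alpha+\sigma\,e_\psi .
\]
Measure $\psi$ from the lateral part of $p$. Away from the poles, \eqref{eq:Phi} reads
\begin{equation}\label{eq:two}
r\cos\alpha\cos\psi=(z+D)\sin\alpha,\qquad-r\sin\psi=\sigma .
\end{equation}
The two poles are equilibria if and only if $r=0$. Let $r>0$. The equilibria with $\alpha\ne\pi/2$ correspond bijectively to the solutions of
\begin{equation}\label{eq:E}
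E_z(\alpha):=(z+D)^2\tan^2\alpha+\sigma^2=r^2 .
\end{equation}
The function $E_z$ extends continuously by zero to $\alpha=0,\pi$.

If $z\ne-D(\pi/2)$, then $E_z\to\infty$ at $\pi/2$. So \eqref{eq:E} has a solution on each side of $\pi/2$, and there is no equilibrium with $\alpha=\pi/2$.

If $z=-D(\pi/2)$, then $E_z$ tends to $D'(\pi/2)^2+\sigma(\pi/2)^2$ at $\pi/2$. By \eqref{eq:two}, there are two, one or no equilibria with $\alpha=\pi/2$, according as $r$ is larger than, equal to or smaller than $|\sigma(\pi/2)|$. In the last case \eqref{eq:E} again has a solution on each side. This proves the lower bounds on $N$.

To prove \eqref{eq:count}, note that the equilibria are the zeros of the tangent field $V_p(w)=X(w)-p+(p\cdot w)w$. At a zero, its covariant derivative is $\nabla X+\tau I$, with $\tau=p\cdot w$. In the basis $(e_\alpha,e_\psi)$,
\[
\nabla X=\begin{pmatrix}h'&-\sigma\cot\alpha\\ \sigma'&h\cot\alpha\end{pmatrix}.
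\]
The determinant
\begin{equation}\label{eq:J}
J:=(\tau+h')(\tau+h\cot\alpha)+\sigma\sigma'\cot\alpha
\end{equation}
of $\nabla X+\tau I$ is also the Jacobian of $(w,\tau)\mapsto X(w)+\tau w$. As a polynomial in $\tau$ it has discriminant $\Delta$, at the poles too by continuity.

By Sard's theorem, for almost every $p$ all zeros of $V_p$ are nondegenerate. Their indices are the signs of $J$, and these sum to $2$ by the Poincar\'e--Hopf theorem. So $N(p)-2$ is twice the number of zeros with $J<0$. The area formula now gives
\begin{align*}
\int_{\R^3}(N-2)\,dp&=2\int_{\Sp^2}\int_\R(-J)_+\,d\tau\,dw\\
&=\frac13\int_{\Sp^2}\Delta_+^{3/2}\,dw ,
\end{align*}
which is \eqref{eq:count}.

\subsection*{Item iii)}
With $Y=(z+D)/\cos\alpha$, differentiation of \eqref{eq:E} gives
\begin{equation}\label{eq:Ep}
E_z'=2\tan\alpha\,\big[Y^2+YD'\sin\alpha+\sigma\sigma'\cot\alpha\big].
\end{equation}
The bracket is a quadratic in $Y$ with discriminant $\Delta$. So $E_z$ is strictly increasing on $[0,\pi/2)$ and strictly decreasing on $(\pi/2,\pi]$. By \eqref{eq:Delta} the same holds for $\sigma^2$, so $\sigma\ne0$ on $(0,\pi)$. Also $D'(\pi/2)^2=\Delta(\pi/2)\le0$, so $D'(\pi/2)=0$.

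For $r=0$, the second equation in \eqref{eq:two} leaves only the two poles. For $r>0$, the counts in item ii) are exact by monotonicity. Hence $N=1$ on $\mathcal C$ and $N=2$ elsewhere. Moreover, $J>0$ for $\alpha\ne\pi/2$, and $J=\tau^2$ for $\alpha=\pi/2$. Thus degenerate zeros occur exactly for the loads in $\mathcal C$.

In inertial coordinates, the equilibrium directions at time $t$ are the zeros of the tangent field
\[
k_a|v_a|^2X(w)-m(I-ww^\top)(a_r-g),
\]
where $X$ is formed with $\nu(t)$, and the first term is zero if $v_a=0$. This field depends continuously on $t$ in the $C^1$ norm. If $v_a=0$, it has two nondegenerate zeros, because $a_r\ne g$. So at each time it has either exactly two zeros, both nondegenerate, or exactly one.

By the implicit function theorem, the times of the first kind form a relatively open set, and on each of its component intervals the zeros form two continuous branches. Choose one branch on each interval, respecting the initial direction. At the remaining times choose the single zero. The selection is continuous at those times too, since $\Sp^2$ is compact and every limit of zeros is a zero.

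\subsection*{Item iv)}
By continuity, $\Delta(\alpha_0)>0$ for some $\alpha_0\notin\{0,\pi/2,\pi\}$. Assume $\alpha_0<\pi/2$; in the other case, exchange the roles of the poles. By \eqref{eq:Ep}, $E_z'(\alpha_0)<0$ for an open interval of values of $z$. Fix one with $z\ne-D(\pi/2)$, and take $r_1>0$ with $r_1^2>\max_{[0,\alpha_0]}E_z$.

In still air and in a vertical plane, solve
\[
m\dot v=mg+k_a|v|\,[z\,v+(r_1t/\varepsilon)\,v^\perp],\qquad v(0)\ne0 .
\]
For small $\varepsilon$, the solution exists and is nonzero on $[0,\varepsilon]$. Along this reference $z$ is fixed, and $r$ increases from $0$ to $r_1$.

Suppose a continuous equilibrium direction starts at $w=\nu$. Its angle $\alpha(r)$ cannot reach $\pi/2$, and it satisfies $E_z(\alpha(r))=r^2$. So $\alpha(r)$ is injective, hence increasing, and $\alpha(r_1)>\alpha_0$. Then $E_z$ increases on $[0,\alpha(r_1)]$, which contradicts $E_z'(\alpha_0)<0$.

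\section*{Proof of Corollary~\ref{cor:spin}}
The function $D'\tan\alpha=(h'-h\cot\alpha)/\cos\alpha$ tends to zero as $\alpha\to0$. It is bounded near $\pi/2$, because $D$ is $C^2$ there and $D'(\pi/2)=0$ by symmetry. So $s_*<\infty$. The function $\Delta$ is symmetric about $\pi/2$, vanishes there, and equals $-4s^2$ at the ends. Elsewhere
\[
\Delta=\big[(D'\tan\alpha)^2-4s^2\big]\cos^2\alpha .
\]
All claims now follow from Theorem~\ref{th:3d}.

\section*{Proof of Theorem~\ref{th:sing}}
If $\sigma\equiv0$ and $D$ is constant, then
\[
\Phi=-D\nu+(\tau+D\,u\cdot e)\,Re .
\]
This map is a submersion exactly where the coefficient of $Re$ is nonzero. So $-D\nu$ is the only singular load, and ii) fails.

Conversely, assume that ii) fails. Call $r>0$ \emph{free} if some line parallel to $\nu$ at distance $r$ contains no singular load. There are arbitrarily small free values. We show that $\sigma\equiv0$ and that $D$ is constant.

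Take such a line, and let $\Sigma$ be its preimage under $\Phi$. The map $\Phi$ is proper, because $|\Phi|\ge|\tau|$. So $\Sigma$ is a $C^2$ surface, and $z:\Sigma\to\R$ is a proper function without critical points. Its normalized gradient flow identifies $\Sigma$ with the product of a level set and $\R$. Put $Z=\max|c|$. In each component of $\Sigma$, the parts $\{z>Z\}$ and $\{z<-Z\}$ are then connected. Since $u\cdot e=0$ implies $|z|\le Z$, we obtain:
\begin{quote}
$(*)$ In each component of $\Sigma$, the sign of $u\cdot e$ is constant on $\{z>Z\}$, and constant on $\{z<-Z\}$.
\end{quote}

For $u\ne\pm e$, replace $\tau$ by the coordinate $y=h\cos\alpha+\tau\sin\alpha$. The lateral and axial parts of $\Phi$ satisfy
\begin{equation}\label{eq:yz}
r^2=\sigma(u)^2+y^2,\qquad z=y\cot\alpha-D(u).
\end{equation}
The vector $u$ determines $R$ up to a rotation about $\nu$. As $r>0$, exactly one such rotation puts $\Phi$ on the chosen line, and it varies continuously. So, away from $u=\pm e$, we can identify $\Sigma$ with $\{(u,y):\sigma^2+y^2=r^2\}$.

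\emph{The side force vanishes.} Over the meridian where $\sigma=0$, the surface $\Sigma$ contains two curves $\Gamma_\pm$, given by $y=\pm r$. On them
\[
z=(\pm r\cos\alpha-h)/\sin\alpha .
\]
As $\alpha\to0$ we have $h\to0$, so $z\to\pm\infty$ on $\Gamma_\pm$. As $\alpha\to\pi$, $h$ tends to a limit of modulus $|Pc(-e)|$. If this limit were nonzero, we could take a smaller free $r$. Then $z$ would have the same infinite limit on both curves as $\alpha\to\pi$. One curve would have the same infinite limit at both ends, contrary to $(*)$. Hence $Pc(-e)=0$.

For every free $r$, it follows that $z\to+\infty$ on $\Gamma_+$ as $\alpha\to0$, and on $\Gamma_-$ as $\alpha\to\pi$. By $(*)$, the two curves lie in different components. Suppose that $|\sigma(u_1)|\ge r$ for some $u_1$. Move from the meridian along the parallel through $u_1$, until $|\sigma|$ first equals $r$. The two paths $y=\pm\sqrt{r^2-\sigma^2}$ start on $\Gamma_\pm$ and meet, which is a contradiction. So $|\sigma|<r$ for all free $r$, and $\sigma\equiv0$.

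\emph{The function $D$ is constant.} Now $Pc(u)=-D(u)Pu$ for $u\ne\pm e$, and $Pc(\pm e)=0$. The derivative of $Pc$ at either pole maps each vector normal to $e$ to a multiple of itself, so it is a scalar. Hence $D$ extends continuously to $\Sp^2$.

Let $M(\alpha)$ be the maximum of $-D$ on the parallel of angle $\alpha$. It is continuous on $[0,\pi]$. Take $0<\alpha_1<\alpha_2<\pi$, and suppose $M(\alpha_1)<M(\alpha_2)$. For a small free $r$,
\[
M(\alpha_1)+r\cot\alpha_1<M(\alpha_2)+r\cot\alpha_2 .
\]
On the sheet $y=r$, \eqref{eq:yz} gives $z\to-\infty$ uniformly as $\alpha\to\pi$. So the maximum of $z$ over $\alpha\ge\alpha_1$ is attained at some $\alpha>\alpha_1$. This is a critical point of $z$ on $\Sigma$, which is impossible. If $M(\alpha_1)>M(\alpha_2)$, the same argument applies on the sheet $y=-r$, over $\alpha\le\alpha_2$.

Thus $M$ is constant, equal to $-D(e)$. Applying the argument to $-z$, with the sheets exchanged, shows that the maximum of $D$ on each parallel is $D(e)$. Hence $D\equiv D(e)$, and the vehicle is spherically equivalent.

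\end{document}
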